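# The Evidence Ceiling for Regularized Dirichlet Likelihood: A Short Proof by Scaling

Claude

*Autonomous unpublished manuscript*

## Abstract

In Evidential Deep Learning (EDL), the parameters of a Dirichlet distribution are fitted under a Kullback–Leibler (KL) penalty. The Evidence Ceiling theorem of Ozerov, Bogomolov and Kushnikov states that, for the logarithmic objective, the total evidence at a stationary point stays below a saturation threshold independent of the soft label. Their argument deforms the label to a vertex of the simplex and tracks the solution along the way. **Main contributions:** (1) a proof for every stationary point from one directional derivative, using the fact that rescaling the parameters leaves the likelihood unchanged and increases the penalty; (2) the sharp ceiling, given by a rational equation; (3) a short treatment of the digamma objective, for which the threshold is attained.

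**Keywords:** Evidential deep learning; Dirichlet distribution; KKT conditions; Scale invariance; Trigamma function

## 1 Introduction

An evidential classifier (Sensoy et al. 2018) describes its uncertainty about $K$ classes by a Dirichlet distribution $\mathrm{Dir}(\alpha)$. Its confidence is measured by the **total evidence** $S:=\sum_k\alpha_k$. For a soft label $\eta$ and a **regularization coefficient** $\lambda$, Ozerov et al. (2026) study the problem

$$
L(\alpha)=\ln S-\sum_{k=1}^K\eta_k\ln\alpha_k+\lambda\,\mathrm{KL}\big(\mathrm{Dir}(\alpha)\,\|\,\mathrm{Dir}(\mathbf 1)\big)\to\min,\qquad \alpha_k\ge1. \tag{1}
$$

Their Structural Theorem (Theorem 4) says that, at a stationary point, $\alpha_k>1$ exactly when $\eta_k$ exceeds a threshold $\theta(S)$. This threshold changes sign at a value $S_{\rm crit}$. Their central result, the **Evidence Ceiling** (Theorem 20), says that the stationary value of $S$ is less than $S_{\rm crit}$ for every $\eta$.

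**Research Gap.** To our knowledge, theirs is the only earlier proof of the ceiling. It first settles the case where $\eta$ is a vertex, using the decrease of $x\psi'(x)$, where $\psi$ is the digamma function. It then reduces the general case to this one by repeatedly merging classes. The reduction needs a second-order stability criterion, sensitivity formulas, estimates for $\psi'$, $\psi''$ and $\psi'''$, and continuity of the solution when the active set changes. The merging step is stated for second-order stable solutions.

We show that no reduction is needed. The monotonicity used at the vertex settles all labels at once when it is combined with the scale invariance of the likelihood. The invariance itself is familiar. Juergens et al. (2024, Theorem 3.2 and Section 3.4) observe that such losses do not identify the Dirichlet parameters, so that the regularizer selects among them. For the digamma objective, the minimizer was found by Shen et al. (2024).

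**Main Contributions.**

1. **Evidence Ceiling** (Section 3): we derive the theorem from the single identity (6), with no stability or genericity assumption. The only special-function lemma required is proved in Section 2.
2. **Sharp Ceiling** (Section 3.1): we recover the comparison with the vertex without merging classes, and we identify the optimal bound.
3. **Digamma Objective** (Section 3.2): we show that the ceiling holds there with equality in place of strict inequality.

**Significance for the Machine Learning Community.** The proof exposes the mechanism behind the ceiling. Shrinking $\alpha$ preserves the predicted probabilities and lowers the penalty, so some class is always pushed to its lower bound. That class forces the threshold to be positive.

## 2 Mathematical Model and Structural Theorem

### 2.1 Problem Formulation and KKT Conditions

Throughout, $K\ge2$, $\lambda>0$, $\eta_k\ge0$ and $\sum_k\eta_k=1$. Zero entries and ties in $\eta$ are allowed. In the notation of Ozerov et al. (2026), put

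$$
\theta(S):=\frac1S-\lambda(S-K)\psi'(S),\qquad h(x;\eta_j):=\frac{\eta_j}{x}-\lambda(x-1)\psi'(x). \tag{2}
$$

Direct differentiation (Appendix A) gives

$$
\partial_jL(\alpha)=\theta(S)-h(\alpha_j;\eta_j). \tag{3}
$$

A feasible $\alpha$ is **stationary** if it satisfies the Karush–Kuhn–Tucker (KKT) conditions: $\partial_jL\ge0$ for all $j$, with equality whenever $\alpha_j>1$. Equivalently,

$$
h(\alpha_j;\eta_j)=\theta(S)\ \text{ if }\alpha_j>1,\qquad \eta_j\le\theta(S)\ \text{ if }\alpha_j=1. \tag{4}
$$

The **active set** is $\mathcal A:=\{j:\alpha_j>1\}$.

### 2.2 Monotonicity Properties

The following lemma is known (Alzer 2001, Lemma 1; Gao 2005, Lemma 2.1; see Qi et al. 2010 for a unified treatment). We include a proof.

**Lemma 1 (Trigamma Monotonicity).** *On $x>0$, the function $\varphi(x):=x\psi'(x)$ is strictly decreasing. For each $a\ge1$, the function $x\psi'(x+a)$ is positive and strictly increasing.*

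*Proof.* Start from the classical formula $\psi'(z)=\int_0^\infty \frac{te^{-zt}}{1-e^{-t}}\,dt$ with $z=x+a$. Since $\int_{a-1}^ae^{st}\,ds=e^{at}(1-e^{-t})/t$, the substitution $t=u/x$ gives

$$
x\psi'(x+a)=\int_0^\infty e^{-u}\left(\int_{a-1}^{a}e^{su/x}\,ds\right)^{-1}du. \tag{5}
$$

If $a=0$, the inner integral runs over negative $s$, so it strictly increases with $x$. If $a\ge1$, it runs over positive $s$, so it strictly decreases. □

**Proposition 2 (Saturation Threshold).** *The functions $h(\cdot\,;\eta_j)$ on $[1,\infty)$ and $\theta$ on $[K,\infty)$ are strictly decreasing, and $\theta$ has a unique zero $S_{\rm crit}>K$.*

*Proof.* For monotonicity, apply Lemma 1 to (2) with $a=1$ and $a=K$. We have $\theta(K)=1/K>0$. For $S\ge K+1$ we have $\theta(S)\le1/S-\lambda\psi'(K+1)$, which is negative for large $S$. □

The Structural Theorem follows by the argument of Ozerov et al. (2026).

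**Theorem 3 (Structural Theorem).** *At a stationary point, $\alpha_j>1$ if and only if $\eta_j>\theta(S)$. In particular, if $j\in\mathcal A$ and $\eta_i\ge\eta_j$, then $i\in\mathcal A$.*

*Proof.* If $\alpha_j>1$, then $\theta(S)=h(\alpha_j;\eta_j)<h(1;\eta_j)=\eta_j$. If $\alpha_j=1$, then $\eta_j\le\theta(S)$ by (4). □

## 3 Scaling and the Evidence Ceiling

**Theorem 4 (Evidence Ceiling).** *For every $\eta$ in the simplex, every stationary point of (1) satisfies $S<S_{\rm crit}$. Moreover, at least one of its coordinates equals $1$.*

*Proof.* If $\alpha=\mathbf 1$, then $S=K<S_{\rm crit}$. Suppose that $\alpha\ne\mathbf 1$. By (2),

$$
S\theta(S)=1-\lambda\sum_j(\alpha_j-1)\varphi(S),\qquad
\sum_j\alpha_jh(\alpha_j;\eta_j)=1-\lambda\sum_j(\alpha_j-1)\varphi(\alpha_j).
$$

Subtracting and using (3), we obtain the derivative of $L$ in the direction $\alpha$:

$$
\boxed{\ \sum_j\alpha_j\,\partial_jL(\alpha)=\lambda\sum_j(\alpha_j-1)\big[\varphi(\alpha_j)-\varphi(S)\big].\ } \tag{6}
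$$

Each bracket is positive, because $\alpha_j<S$ and $\varphi$ is strictly decreasing. As $\alpha\neq\mathbf 1$, the right-hand side is positive, so $\partial_jL>0$ for some $j$. Stationarity forces $\alpha_j=1$ for this $j$, and then (3) reads $\theta(S)-\eta_j>0$. Hence $\theta(S)>0$, that is, $S<S_{\rm crit}$. □

This completes the proof of the main theorem. The results below are complements to it.

### 3.1 The Sharp Ceiling

The merging argument of Ozerov et al. (2026) also compares $S$ with its value at a vertex. Once $\theta(S)>0$ is known, this comparison follows by summing the KKT equations. For $m\ge0$, define

$$
R(m):=\lambda(m+K)\sum_{i=1}^{K-1}\frac{m}{m+i}\cdot\frac{m+1}{m+i}.
$$

Every fraction is nondecreasing in $m$, so $R$ increases strictly from $0$ to $\infty$. Let $m_0>0$ be the unique solution of $R(m_0)=K-1$, and put $S_{\rm vertex}:=K+m_0$.

**Corollary 5 (Extremality of the Vertices).** *Every stationary point satisfies $S\le S_{\rm vertex}<S_{\rm crit}$. Equality $S=S_{\rm vertex}$ holds exactly when $\eta$ is a vertex of the simplex.*

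*Proof.* Put $m=S-K$. If $m=0$, then $S<S_{\rm vertex}$, and (4) gives $\eta_j\le1/K$ for all $j$, so $\eta$ is not a vertex.

Let $m>0$. For $j\in\mathcal A$, condition (4) reads $\eta_j=\alpha_j\theta(S)+\lambda(\alpha_j-1)\varphi(\alpha_j)$. We have $\alpha_j\le m+1$, $\sum_{\mathcal A}\alpha_j=m+|\mathcal A|$ and $\theta(S)>0$. Therefore

$$
1\ \ge\ \sum_{j\in\mathcal A}\eta_j\ \ge\ (m+1)\theta(S)+\lambda m\,\varphi(m+1). \tag{7}
$$

Equality holds throughout exactly when $\mathcal A$ is a single class carrying all the mass of $\eta$. Since $0<\theta(S)\le1/K$, Theorem 3 shows that this happens exactly when $\eta$ is a vertex.

Divide (7) by $m+1$, insert (2), and use $\psi'(x)-\psi'(x+1)=x^{-2}$. The result is

$$
\frac1{m+1}-\frac1{m+K}\ \ge\ \lambda m\sum_{i=1}^{K-1}\frac1{(m+i)^2}.
$$

This says $R(m)\le K-1$, or $m\le m_0$, with the same case of equality.

Finally, take $\eta=(1,0,\dots,0)$ and $\alpha=(m_0+1,1,\dots,1)$. The equation $R(m_0)=K-1$ says that $\partial_1L=0$. Identity (6) holds at every feasible point, and here it gives $(K-1)\theta(S_{\rm vertex})>0$. Thus this point is stationary and $S_{\rm vertex}<S_{\rm crit}$. □

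For $K=10$ and $\lambda=0.1$, one finds $S_{\rm vertex}\approx19.28$. This agrees with the largest value, $19.27$, reported by Ozerov et al. (2026, Fig. 2).

### 3.2 Extension to the Digamma Objective

Consider, on the same domain,

$$
L_{\rm orig}(\alpha)=\sum_k\eta_k\big(\psi(S)-\psi(\alpha_k)\big)+\lambda\,\mathrm{KL}\big(\mathrm{Dir}(\alpha)\,\|\,\mathrm{Dir}(\mathbf 1)\big).
$$

Ozerov et al. (2026, Section 5.1) compute its saturation threshold, $K+1/\lambda$, and state that unreachability carries over. The strict inequality cannot carry over, because the minimizer is $\mathbf 1+\eta/\lambda$ (Shen et al. 2024, Theorem 5.1 and the example following it). A weighted sum of the partial derivatives shows that there are no other stationary points.

**Proposition 6 (Attainment of the Threshold).** *The only stationary point of $L_{\rm orig}$ is $\alpha=\mathbf 1+\eta/\lambda$. Its total evidence is $K+1/\lambda$.*

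*Proof.* Put $c=1-\lambda(S-K)$. Then $\partial_jL_{\rm orig}=c\,\psi'(S)-[\eta_j-\lambda(\alpha_j-1)]\psi'(\alpha_j)$, which vanishes at $\mathbf 1+\eta/\lambda$. At any stationary point,

$$
0\le\sum_j\frac{\partial_jL_{\rm orig}}{\psi'(\alpha_j)}=c\left[\sum_j\frac{\psi'(S)}{\psi'(\alpha_j)}-1\right].
$$

Lemma 1 gives $\psi'(S)/\psi'(\alpha_j)<\alpha_j/S$, so the bracket is negative and $c\le0$. Suppose $c<0$. A coordinate equal to $1$ would have a negative partial derivative, so all classes are active. The sum then vanishes, contradicting $c<0$. Thus $c=0$, every partial derivative vanishes, and $\alpha_j=1+\eta_j/\lambda$. □

## 4 Discussion and Conclusion

**Summary of Contributions.** The Evidence Ceiling follows from one integral formula for $\psi'$ and one weighted sum of the first-order conditions. The argument examines a single stationary point for a single label, so it needs neither sensitivity analysis nor second-order theory.

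**Broader Implications.** The cancellation in (6) is Euler's identity for a function homogeneous of degree zero. Hence (6) remains valid for any differentiable data term that depends only on $\alpha/S$. For every such loss, each stationary point has a coordinate equal to $1$.

**Limitations.** Like the original theorem, our result concerns one fixed label and says nothing about the training of a network. The proof of Theorem 4 also does not count the stationary points. Appendix B, which is not used above, shows that there is exactly one.

**Future Work.** For a nonuniform prior $\mathrm{Dir}(\beta)$, the weights $\alpha_j-1$ in (6) become $\alpha_j-\beta_j$ and may change sign on the domain. It would be useful to find the sharp ceiling in that setting.

## Appendix A Derivation of the Gradient

The penalty equals

$$
\mathrm{KL}=\ln\Gamma(S)-\ln\Gamma(K)-\sum_k\ln\Gamma(\alpha_k)+\sum_k(\alpha_k-1)\psi(\alpha_k)-(S-K)\psi(S).
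$$

On differentiation in $\alpha_j$, the terms $\psi(S)$ and $\psi(\alpha_j)$ cancel, leaving $(\alpha_j-1)\psi'(\alpha_j)-(S-K)\psi'(S)$. The data term in (1) has derivative $1/S-\eta_j/\alpha_j$. Together these give (3).

## Appendix B Uniqueness and Second-Order Conditions

Ozerov et al. (2026, Theorem 9) state second-order nondegeneracy of the global minimum for almost all $\eta$. Theorem 4 leads to a stronger conclusion.

**Proposition 7 (Unique Stationary Point).** *For every $\eta$, problem (1) has exactly one stationary point. It is the global minimizer, and the Hessian restricted to the active coordinates is positive definite there.*

*Proof.* **Step 1. Existence.** The data term is nonnegative. Up to a constant, the KL term is minus the differential entropy of the first $K-1$ Dirichlet coordinates. Each coordinate has variance below $1/S$, so the Gaussian maximum-entropy bound shows that this entropy is at most $\frac{K-1}2\ln(2\pi e/S)$. Hence $L\to\infty$ as $S\to\infty$. A global minimizer therefore exists, and it is stationary.

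**Step 2. The function $x\,(h(x;\eta_j)+\lambda)$ is nonincreasing on $[1,\infty)$.** It equals $\eta_j+\lambda-\lambda(x-1)(\varphi(x)-1)$. For $x>1$, integrate by parts in the classical formula for $\psi'$ and substitute $t=u/(x-1)$. This gives

$$
(x-1)(\varphi(x)-1)=\int_0^\infty e^{-u}\,q\Big(\frac u{x-1}\Big)\,du,
$$

where

$$
q(t):=e^{-t}\frac{d}{dt}\frac{t}{1-e^{-t}}=\frac{e^t-1-t}{(e^t-1)^2}=\int_0^1\frac{s\,ds}{1+s(e^t-1)}.
$$

The last expression decreases in $t$, so $(x-1)(\varphi(x)-1)$ increases in $x$.

**Step 3. The function $(S-1)(\theta(S)+\lambda)$ has positive derivative on $[K,S_{\rm crit}]$.** Formula (5) with $a=0$ and $a=1$ gives $\varphi(S)>1$ and $(S-1)\psi'(S)<1$. Differentiate $S\theta=1-\lambda(S-K)\varphi(S)$ and use $\varphi'\le0$ and $\theta\ge0$:

$$
-S\theta'\le\theta+\lambda\varphi(S)\le(\theta+\lambda)\varphi(S).
$$

Consequently,

$$
\theta+\lambda+(S-1)\theta'\ge(\theta+\lambda)\big[1-(S-1)\psi'(S)\big]>0.
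$$

**Step 4. Uniqueness.** By Proposition 2, Theorem 3 and (4), a stationary point is determined by its total evidence. Suppose $\alpha$ and $\beta$ are stationary with totals $S<T$, and let $B=\{j:\beta_j>\alpha_j\}$, which is nonempty. By Theorem 4, $T<S_{\rm crit}$ and $B$ omits some class, so $\sum_B\alpha_j\le S-1$.

For $j\in B$ we have $h(\beta_j;\eta_j)=\theta(T)$ and $h(\alpha_j;\eta_j)\le\theta(S)$. Steps 2 and 3 give

$$
\frac{\beta_j}{\alpha_j}\le\frac{\theta(S)+\lambda}{\theta(T)+\lambda}<\frac{T-1}{S-1}.
$$

Hence $T-S\le\sum_B(\beta_j-\alpha_j)<\frac{T-S}{S-1}\sum_B\alpha_j\le T-S$, a contradiction.

**Step 5. The Hessian.** By (3), the Hessian is $H=\operatorname{diag}(-h'(\alpha_j;\eta_j))+\theta'(S)\mathbf 1\mathbf 1^T$. For $j\in\mathcal A$, Step 2 gives $-h'(\alpha_j;\eta_j)\ge(\theta+\lambda)/\alpha_j$.

Let $v\ne0$ be supported on $\mathcal A$. Since $\sum_{\mathcal A}\alpha_j\le S-1$ by Theorem 4, the Cauchy–Schwarz inequality gives $(\sum_j v_j)^2\le(S-1)\sum_j v_j^2/\alpha_j$. Using $\theta'\le0$ and Step 3, we conclude that

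$$
v^THv\ge\big[\theta+\lambda+(S-1)\theta'\big]\sum_j\frac{v_j^2}{\alpha_j}>0.\qquad\square
$$
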